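\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\pto}{\stackrel{p}{\to}}
\newcommand{\btau}{\overline{\tau}}
\newcommand{\Id}{\mathrm{Id}}

\title{Asymptotic normality of one-step $M$-estimators:\\
a short proof by symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\it Abstract:}
We give a short proof of Linke's theorem on the asymptotic linearity and
normality of one-step $M$-estimators for non-identically distributed
observations, under its original hypotheses. The dependence of the initial
estimator on the sample is handled by comparing the sample with an
independent copy. What remains is one application of Markov's inequality.
The same argument covers a vector parameter.

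\section{Introduction}

{\bf 1.1.} Suppose that the laws of independent observations
$X_1,\ldots,X_n$, which may differ from one another, involve an unknown
parameter $\theta$. Given functions $M_i$ with $\E M_i(\theta,X_i)=0$ and
their derivatives $M_i'$ in the first argument, write
\[
S_n(t)=\sum_{i=1}^n M_i(t,X_i),\qquad S_n'(t)=\sum_{i=1}^n M_i'(t,X_i).
\]
An $M$-estimator is a root of $S_n$. Instead of looking for a root, one may
apply a single Newton iteration to an initial estimator $\theta_n^*$. The
result is the \emph{one-step $M$-estimator}
\begin{equation}\label{onestep}
\theta_n^{**}=\theta_n^*-S_n(\theta_n^*)\big/S_n'(\theta_n^*).
\end{equation}
Linke \cite[Theorem 1]{L15} showed that $\theta_n^{**}$ is asymptotically
linear and normal under a condition that trades the accuracy of
$\theta_n^*$ against the smoothness of the $M_i$. No rate is prescribed for
either of them separately.

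The difficulty is that smoothness is assumed only in the mean, on intervals
of fixed radius about $\theta$. It has to be used on the interval of radius
$|\theta_n^*-\theta|$, and this radius depends on the same observations in
an arbitrary way.

We resolve this by symmetry. Imagine running the experiment twice. If the
linearization error is large in both runs, consider the run whose initial
estimator is closer to $\theta$. Its error is large inside the radius
produced by the \emph{other} run. That radius is independent of it, so
Markov's inequality applies.

\medskip
{\bf 1.2.} We recall the earlier work and the sources of the ingredients.
One-step estimation goes back to Fisher \cite{F25} and Le Cam \cite{LC56}.
Bickel \cite{B75} developed it for linear models. The textbook argument
\cite[Section 5.7]{V98} assumes $\sqrt n(\theta_n^*-\theta)=O_p(1)$, so that
it can work on a neighbourhood of known size. The usual devices against
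dependence, discretization of $\theta_n^*$ (see again \cite{V98}) and sample
splitting \cite{K87}, change the estimator.

Linke and Sakhanenko \cite{LS14,LS18} treated a whole range of initial rates
for identically distributed data. The general theorem is in \cite{L15}; the
later papers \cite{L17,L19} continue this work. The shortest earlier proof
known to us is that of \cite[Section 5.1]{L15}, where a key lemma of
\cite{LS18} is given a shorter proof. Our comparison is with that text; we
have not examined the proofs in \cite{L17,L19}.

The integral form of the Newton remainder is classical \cite{OR70}; for
deterministic bounds of this kind in $M$-estimation see \cite{Ku18}. From
\cite{L15} we keep the bound on this remainder by the moduli $\tau_i$
defined below, and the distinction between radii smaller and larger than
the standard error. Independent ``ghost'' samples are familiar from Vapnik
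and Chervonenkis \cite{VC71}. The closest relative of our symmetry step is
the decoupling bound $\E\,a(T_r)\ge r/2$ discussed by Brown, de la Pe\~na
and Sit \cite{BPS15}, in which $T_r$ is the first passage time of a process
over the level $r$ and $a(t)$ is the mean of its running maximum. Our
contribution is the use of such a comparison to shorten the proof of
Linke's theorem. No result from the works cited is needed in the proof.

\medskip
{\bf 1.3.} The paper is arranged as follows. The hypotheses and the main
theorem are in \S2, together with a comparison of the two proofs. The vector
case is stated in \S3. Both theorems are proved in \S4.

\section{Asymptotic properties of one-step\\ $M$-estimators}

The following hypotheses are those of \cite{L15}. Probabilities refer to the
true value $\theta$, and unspecified limits are as $n\to\infty$.

\medskip
$({\bf A}_1)$. The observations $X_1,\ldots,X_n$ are independent elements of
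a measurable space, and $\theta$ lies in an open set
$\Theta\subset\mathbb R$. Their laws may also depend on $n$ and on nuisance
parameters.

\medskip
$({\bf A}_2)$. The functions $M_i(t,X_i)$ and $M_i'(t,X_i)$, which may depend
on $n$, are defined for $t\in\Theta$. Almost surely,
\[
M_i(t_2,X_i)-M_i(t_1,X_i)=\int_{t_1}^{t_2}M_i'(t,X_i)\,dt
\quad\text{for all }[t_1,t_2]\subset\Theta.
\]
Also $\E M_i(\theta,X_i)=0$, $\E M_i^2(\theta,X_i)<\infty$ and
$\E|M_i'(\theta,X_i)|<\infty$.

\medskip
$({\bf A}_3)$. The numbers $I_n=\sum_i\E M_i^2(\theta,X_i)$ and
$J_n=\sum_i\E M_i'(\theta,X_i)$ are nonzero for large $n$, and
\[
a_n:=\frac{|J_n|}{\sqrt{I_n}}\to\infty,\qquad
\frac{S_n'(\theta)}{J_n}\pto1,\qquad
Z_n:=\frac{S_n(\theta)}{\sqrt{I_n}}\Longrightarrow\mathcal N(0,1).
\]

For $r\ge0$ let
\[
\tau_i(r,X_i)=\sup_{|t-\theta|\le r}|M_i'(t,X_i)-M_i'(\theta,X_i)|
\]
if $[\theta-r,\theta+r]\subset\Theta$, and $\tau_i(r,X_i)=\infty$ otherwise.
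The function $\btau_n(r)=|J_n|^{-1}\sum_i\E\tau_i(r,X_i)$ is nondecreasing,
with values in $[0,\infty]$.

\medskip
$({\bf A}_4)$. $\lim_{r\to0}\limsup_{n\to\infty}\btau_n(r)=0$.

\medskip
$({\bf A}_5)$. The error $\eta_n=|\theta_n^*-\theta|$ of the initial
estimator $\theta_n^*=\theta_n^*(X_1,\ldots,X_n)$ satisfies
$a_n\eta_n\btau_n(\eta_n)\pto0$.

\medskip
As is implicit in these hypotheses and in \eqref{onestep}, the quantities
$\tau_i(r,X_i)$ for fixed $r$, $S_n(\theta_n^*)$ and $S_n'(\theta_n^*)$ are
taken to be measurable. The estimator \eqref{onestep} is \emph{defined} when
$\theta_n^*\in\Theta$ and $S_n'(\theta_n^*)\ne0$.

\begin{theorem}[{Linke \cite[Theorem 1]{L15}}]\label{main}
Under $(A_1)$--$(A_5)$, the probability that $\theta_n^{**}$ is defined
tends to $1$, and
\begin{equation}\label{linear}
\frac{J_n}{\sqrt{I_n}}(\theta_n^{**}-\theta)+Z_n\pto0 .
\end{equation}
Consequently
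$\dfrac{J_n}{\sqrt{I_n}}(\theta_n^{**}-\theta)\Longrightarrow\mathcal N(0,1)$.
\end{theorem}

\begin{remark}
The proof in \cite{L15} rests on two lemmas. Lemma 1 there says that if
$\alpha_n(\cdot)$ is a nonnegative nondecreasing process with mean
$\beta_n(\cdot)$, then $\beta_n(\eta_n)\pto0$ implies
$\alpha_n(\eta_n)\pto0$. It is proved by localizing at
$c_\delta=\inf\{t:\beta_n(t)\ge\delta\}$. Lemma 2 first shows that
$\btau_n(\eta_n)\pto0$, then applies Lemma 1 to two processes to control
three remainders, and finally checks that the estimator is defined.
The proof below has one error variable and bounds it by the single
inequality \eqref{symmetry}. It needs no auxiliary lemma, no localization
and no inverse function.

This also avoids a small gap. The proof of Lemma 1 in \cite{L15} needs
$\beta_n(c_\delta)$ to be small when $\delta$ is. That can fail at a jump: if
$\alpha_n(t)=\beta_n(t)=\mathbf 1\{t\ge1\}$ and $\eta_n=0$, then
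$\beta_n(c_\delta)=1$ for all $\delta\in(0,1]$. The hypotheses do allow
$\btau_n$ to jump, even to $+\infty$. The lemma itself is true, as
\eqref{symmetry} shows with $Y_n=\alpha_n(\eta_n)$ and $\varphi_n=\beta_n$.
\hfill$\square$
\end{remark}

\begin{remark}
Apart from the integral formula in $(A_2)$, the proof of \eqref{linear}
uses only
\[
S_n'(\theta)/J_n\pto1,\qquad Z_n=O_p(1),\qquad
(1+a_n\eta_n)\,\btau_n(\eta_n)\pto0 .
\]
In particular, $\theta_n^*$ need not be consistent and the $X_i$ need not be
independent. Both possibilities are also noted in \cite{L15}.
\hfill$\square$
\end{remark}

\section{Extension to a multidimensional parameter}

Now let $\Theta$ be open in $\mathbb R^m$, let the $M_i$ be column vectors
and let the $M_i'$ be $m\times m$ matrices. We write $\|\cdot\|$ for the
Euclidean norm of a vector or of the entries of a matrix, and $\Id$ for the
identity matrix. Following \cite[Section 4]{L15}, the hypotheses change as
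follows.

In $(A_2)$, the moment conditions hold entrywise, and the integral formula
becomes
\[
M_i(t+u,X_i)-M_i(t,X_i)=\int_0^1M_i'(t+vu,X_i)\,u\,dv
\]
for every segment $[t,t+u]\subset\Theta$.

In $(A_3)$, the matrices $I_n=\sum_i\E M_i(\theta,X_i)M_i(\theta,X_i)^\top$
and $J_n=\sum_i\E M_i'(\theta,X_i)$ are invertible for large $n$, and
\begin{gather*}
a_n:=\|I_n^{-1/2}\|\,\|J_n\|\to\infty,\qquad
K:=\sup_n\|I_n^{1/2}\|\,\|I_n^{-1/2}\|<\infty,\\
S_n'(\theta)J_n^{-1}\pto\Id,\qquad
Z_n:=I_n^{-1/2}S_n(\theta)\Longrightarrow\mathcal N(0,\Id).
\end{gather*}

In $(A_4)$ and $(A_5)$, take $\eta_n=\|\theta_n^*-\theta\|$ and
$\btau_n(r)=\sum_i\E\tau_i(r,X_i)$, where
\[
\tau_i(r,X_i)=\sup_{\|t-\theta\|\le r}
\big\|\big(M_i'(t,X_i)-M_i'(\theta,X_i)\big)J_n^{-1}\big\|
\]
if the closed ball of radius $r$ about $\theta$ lies in $\Theta$, and
$\tau_i(r,X_i)=\infty$ otherwise.

\begin{theorem}[{cf.\ \cite[Theorem 8]{L15}}]\label{multi}
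Under these hypotheses, the probability that
$\theta_n^{**}=\theta_n^*-S_n'(\theta_n^*)^{-1}S_n(\theta_n^*)$ is defined
tends to $1$, and
\[
I_n^{-1/2}J_n(\theta_n^{**}-\theta)=-Z_n+o_p(1)
\Longrightarrow\mathcal N(0,\Id).
\]
\end{theorem}

\section{Proofs}

{\bf 4.1.} \emph{Proof of Theorem \ref{main}.}
If $\theta_n^*\in\Theta$, put
\[
R_n=\frac{(\theta_n^*-\theta)S_n'(\theta_n^*)-S_n(\theta_n^*)+S_n(\theta)}
{\sqrt{I_n}},\qquad
Y_n=|R_n|+\frac{|S_n'(\theta_n^*)-S_n'(\theta)|}{|J_n|};
\]
otherwise put $Y_n=\infty$. It suffices to prove that $Y_n\pto0$. Indeed,
then $\Prob(\theta_n^*\in\Theta)\to1$, $R_n\pto0$ and, by $(A_3)$,
$S_n'(\theta_n^*)/J_n\pto1$. So $\theta_n^{**}$ is defined with probability
tending to $1$, and \eqref{onestep} gives
\[
\frac{J_n}{\sqrt{I_n}}(\theta_n^{**}-\theta)
=\frac{R_n-Z_n}{S_n'(\theta_n^*)/J_n}=-Z_n+o_p(1).
\]

Fix $x>0$ and a nonrandom $r\ge0$. On the event $\{\eta_n\le r\}$, almost
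surely,
\[
Y_n\le(1+2a_nr)\,|J_n|^{-1}\sum_i\tau_i(r,X_i).
\]
This is trivial if $[\theta-r,\theta+r]\not\subset\Theta$. Otherwise it
holds because
$\sqrt{I_n}\,R_n=\int_\theta^{\theta_n^*}(S_n'(\theta_n^*)-S_n'(t))\,dt$ by
$(A_2)$, and the integrand is at most $2\sum_i\tau_i(r,X_i)$ in absolute
value. With $\varphi_n(r)=(1+2a_nr)\btau_n(r)$, Markov's inequality yields
\begin{equation}\label{markov}
\Prob(Y_n>x,\ \eta_n\le r)\le\min\{1,\varphi_n(r)/x\}.
\end{equation}

Let $(\widetilde Y_n,\widetilde\eta_n)$ be an independent copy of
$(Y_n,\eta_n)$. One of the inequalities $\eta_n\le\widetilde\eta_n$ and
$\widetilde\eta_n\le\eta_n$ always holds. Using first symmetry, and then
\eqref{markov} conditionally on $\widetilde\eta_n=r$, we get
\begin{equation}\label{symmetry}
\begin{split}
\Prob(Y_n>x)^2&=\Prob(Y_n>x,\ \widetilde Y_n>x)\\
&\le2\,\Prob(Y_n>x,\ \eta_n\le\widetilde\eta_n)
\le2\,\E\min\{1,\varphi_n(\eta_n)/x\}.
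\end{split}
\end{equation}

Finally, considering the cases $\eta_n\le1/a_n$ and $\eta_n>1/a_n$
separately, we have
\begin{equation}\label{mean}
\varphi_n(\eta_n)\le\btau_n(1/a_n)+3a_n\eta_n\btau_n(\eta_n)\pto0 .
\end{equation}
Here the first term vanishes by $(A_4)$, since $\btau_n$ is nondecreasing
and $a_n\to\infty$, and the second by $(A_5)$. By bounded convergence the
right side of \eqref{symmetry} tends to $0$. Hence $Y_n\pto0$.
\hfill$\square$

\bigskip
{\bf 4.2.} \emph{Proof of Theorem \ref{multi}.}
Write $u=\theta_n^*-\theta$. If $\theta_n^*\in\Theta$, put
\begin{gather*}
R_n=I_n^{-1/2}\big(S_n'(\theta_n^*)u-S_n(\theta_n^*)+S_n(\theta)\big),\\
Y_n=\|R_n\|+\big\|\big(S_n'(\theta_n^*)-S_n'(\theta)\big)J_n^{-1}\big\|;
\end{gather*}
otherwise put $Y_n=\infty$. If $\eta_n\le r$ and the closed ball of radius
$r$ about $\theta$ lies in $\Theta$, then
\[
R_n=I_n^{-1/2}\int_0^1\big(S_n'(\theta_n^*)-S_n'(\theta+vu)\big)J_n^{-1}\,dv
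\;J_nu .
\]
Thus $Y_n\le(1+2a_nr)\sum_i\tau_i(r,X_i)$ on $\{\eta_n\le r\}$, the bound
being trivial when the ball leaves $\Theta$. Now
\eqref{markov}--\eqref{mean} apply word for word and give $Y_n\pto0$.

It follows that the matrix
$D_n=I_n^{-1/2}S_n'(\theta_n^*)J_n^{-1}I_n^{1/2}$ satisfies
\[
\|D_n-\Id\|\le K\,\|S_n'(\theta_n^*)J_n^{-1}-\Id\|\pto0 .
\]
So with probability tending to $1$ the matrix $S_n'(\theta_n^*)$ is defined
and invertible, and
\[
I_n^{-1/2}J_n(\theta_n^{**}-\theta)=D_n^{-1}(R_n-Z_n)=-Z_n+o_p(1).
\tag*{$\square$}
\]

\end{document}
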